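\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\per}{\mathsf{per}}
\newcommand{\qper}{\mathsf{qper}}
\newcommand{\diag}{\mathsf{diag}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Ex}{\operatorname{\mathbf{E}}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\low}{\mathrm{low}}
\newcommand{\rem}{\mathrm{rem}}
\newcommand{\head}[1]{\par\vspace{0.3cm}\noindent\underline{\textbf{#1}}}

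\title{A computational phase transition for the quantum permanent at density $1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Sinkhorn--Knopp algorithm is fast on matrices of density above $1/2$ and can be slow below that density. We show that in the noncommutative setting the same threshold separates polynomial time from NP-hardness.

The problem is to approximate Gurvits's quantum permanent $\Ex|\det Z|^2$, where $Z$ is an $n\times n$ complex Gaussian matrix with covariance $C$. We call $C$ $(\gamma,\rho)$-dense if $\rho P\preceq C\preceq I$ for some $0\preceq P\preceq I$ whose two partial traces are at least $\gamma nI$. No separability is assumed.

For fixed $\gamma>1/2$ and $\rho>0$, we give a deterministic fully polynomial-time approximation scheme. Under the same assumptions, operator Sinkhorn scaling reaches spectral error $\varepsilon$ in $O(\log(1/\varepsilon))$ iterations, and an explicit determinantal formula gives the quantum permanent with relative error $n^{-\Omega(1)}$. For fixed $\gamma<1/2$ and $\rho=1$, a reduction from positive semidefinite permanents shows that approximation within a factor $e^{(1-2\gamma)n/4}$ is NP-hard. Approximation at $\gamma=1/2$ is left open.

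One consequence is a deterministic approximation scheme for mixed discriminants of positive definite matrices whose condition numbers are bounded by any fixed constant.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Scaling a nonnegative matrix and estimating its permanent are closely linked tasks. The Sinkhorn--Knopp algorithm~\cite{SK67} normalizes rows and columns in turn. The permanent is a potential function for this process, and the scaling factors determine the permanent within a factor $e^n$~\cite{LSW00}.

He~\cite{He25} found a phase transition in the speed of this algorithm. Let a matrix have entries in $[0,1]$, and let every row and column contain at least $\gamma n$ entries that are at least a constant $\rho$. If $\gamma>1/2$, then $O(\log(n/\varepsilon))$ iterations give $\ell_1$-error $\varepsilon$. If $\gamma<1/2$, then $\Omega(n/\varepsilon)$ iterations may be needed. He used the first bound to speed up the Huber--Law algorithm for dense permanents~\cite{HL08}. Later papers give dimension-free and spectral versions of the convergence bound~\cite{He26a,He26b}. For nonnegative matrices, however, the threshold does not mark the onset of intractability. Other algorithms scale in polynomial time at every density~\cite{LSW00}, and the permanent always has a fully polynomial randomized approximation scheme~\cite{JSV04}.

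Gurvits~\cite{Gur02,Gur04} extended both the algorithm and the permanent to positive semidefinite operators $C$ on $\CC^n\otimes\CC^n$. Let $Z_C$ be the circularly symmetric complex Gaussian $n\times n$ matrix with $\Ex (Z_C)_{ij}\overline{(Z_C)_{i'j'}}=C_{ij,i'j'}$. The \emph{quantum permanent} of $C$ is
\[
\qper(C)\triangleq\Ex|\det Z_C|^2 .
\]
When the entries of $Z_C$ are independent, this is the permanent of the matrix of variances. When its rows are independent, it is a mixed discriminant. When $Z_C$ is diagonal, it is the permanent of a positive semidefinite matrix.

The scaling half of this theory is well developed. Operator scaling can be done in polynomial time~\cite{GGOW20,AGLOW18}, and natural iterations converge linearly under quantitative expansion assumptions~\cite{FM20,KLR21}. The counting half faces two obstacles that nonnegative matrices do not have. First, $\qper(C)>0$ exactly when the range of $C$, viewed as a space of matrices, contains an invertible matrix. Deciding this is Edmonds' problem, and a deterministic polynomial-time algorithm for it would imply circuit lower bounds~\cite{KI04}. Second, positive semidefinite permanents are NP-hard to approximate, even within an exponential factor~\cite{Mei23,ENO24}.

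Deterministic approximations with small relative error are known in special cases. McCullagh~\cite{McC14} found an asymptotic formula for permanents of doubly stochastic matrices with moderate entries and a spectral gap. Barvinok~\cite{Bar17} gave a quasi-polynomial algorithm for permanents with entries in $[\rho,1]$. Yi~\cite{Yi26} gave a deterministic fully polynomial-time approximation scheme (FPTAS) for permanents with entries in $\{0\}\cup[\rho,1]$ and density above $1/2$. For mixed discriminants, Barvinok obtained a polynomial factor for well-conditioned matrices~\cite{Bar15}, and a quasi-polynomial scheme for matrices near the identity~\cite{Bar18}. We know of no published approximation scheme for the quantum permanent that covers even the operators with $\rho I\preceq C\preceq I$. This leaves two questions.
\begin{itemize}
\item Does density above $1/2$ still force rapid scaling when the input is an operator?
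\item Is there a density at which the quantum permanent becomes tractable?
\end{itemize}

\subsection{Main Results}
Both answers are yes, and the density in the second question is again $1/2$.

The row and column sums of an operator $C$ are its partial traces
\[
r(C)_{ii'}\triangleq\sum_j C_{ij,i'j},\qquad c(C)_{jj'}\triangleq\sum_i C_{ij,ij'} .
\]
We call $C\succeq0$ \emph{doubly stochastic} if $r(C)=c(C)=I$. For positive definite $X,Y$, the corresponding \emph{scaling} of $C$ is
\[
C[X,Y]\triangleq(X^{1/2}\otimes Y^{1/2})\,C\,(X^{1/2}\otimes Y^{1/2}).
\]
Let $\gamma,\rho\in(0,1]$. We say that $C$ is \emph{$(\gamma,\rho)$-dense} if some operator $P$ satisfies
\begin{equation}\label{eq-dense}
0\preceq P\preceq I,\qquad r(P)\succeq\gamma nI,\qquad c(P)\succeq\gamma nI,\qquad \rho P\preceq C\preceq I .
\end{equation}
A matrix $A$ that is $(\gamma,\rho)$-dense in the sense of~\cite{He25} gives such an operator: take $C$ diagonal with $C_{ij,ij}=A_{ij}$, and let $P$ indicate the entries that are at least $\rho$. Our algorithms do not need to know $P$.

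The class is much larger than the separable one. For example, take the coordinate subspace of a regular bipartite graph of degree $0.6n$, with $n$ large, and perturb it slightly and generically. The projection onto the new subspace is $(0.55,1)$-dense, and its range contains no matrix of rank one.

\head{Upper bounds.}
Our main result is an FPTAS above the threshold. Here and below, inputs have rational real and imaginary parts.

\begin{theorem}\label{thm-fptas}
Fix $\gamma\in(1/2,1]$ and $\rho\in(0,1]$. There is a deterministic algorithm that, given a $(\gamma,\rho)$-dense operator $C$ and $\varepsilon\in(0,1/2]$, outputs a number $V$ with
\[
(1-\varepsilon)\,\qper(C)\le V\le(1+\varepsilon)\,\qper(C).
\]
Its running time is $N^{O(1)}\varepsilon^{-O_{\gamma,\rho}(1)}$, where $N$ is the input length and the exponent of $N$ is an absolute constant.
\end{theorem}

The diagonal case recovers Yi's FPTAS for permanents of density above $1/2$~\cite[Theorem~1.1(b)]{Yi26}. In the bound stated there, the exponent of $n$ depends on $\gamma$ and $\rho$.

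The algorithm starts with the operator Sinkhorn iteration, which we recall in Section~\ref{sec-prelim}. The next theorem extends the fast phase of~\cite{He25} to operators. The norm $\|\cdot\|$ is the spectral norm.

\begin{theorem}\label{thm-scaling}
Let $C$ be $(\gamma,\rho)$-dense with $\gamma>1/2$, and put $K=\rho^{-2}(2\gamma-1)^{-1}$. Then $C$ has a doubly stochastic scaling $C[X,Y]$ in which $X$ and $Y$ have condition number at most $K$. For $\varepsilon\in(0,1/2]$, the operator Sinkhorn algorithm reaches an operator $C'$ with $\|r(C')-I\|+\|c(C')-I\|\le\varepsilon$ within
\[
O\left(\rho^{-6}(2\gamma-1)^{-5}\log(K/\varepsilon)\right)
\]
iterations.
\end{theorem}

For nonnegative matrices, the van der Waerden bound turns a scaling into an estimate of the permanent. No such bound holds for operators, as Gurvits observed~\cite{Gur02}. The projection onto the skew-symmetric matrices is a multiple of a doubly stochastic operator, and its quantum permanent is zero for odd $n$. Its density is $(n-1)/(2n)$. We show that at any fixed density above $1/2$, the scaling determines the quantum permanent asymptotically. Define the \emph{realignment} $E^\R$ and the \emph{partial transpose} $E^\Gamma$ of an operator $E$ by
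\[
E^\R_{ii',jj'}=E^\Gamma_{ij',i'j}=E_{ij,i'j'},
\]
and let
\begin{equation}\label{eq-Lambda}
\Lambda(E)\triangleq\frac{\exp\left(-\|E\|_F^2/2\right)}{\det\left(I-(E^\R)^*E^\R\right)^{1/2}\,\det\left(I-E^\Gamma\right)} .
\end{equation}

\begin{theorem}\label{thm-formula}
Fix $\gamma\in(1/2,1]$ and $\rho\in(0,1]$. There is $\alpha>0$ such that the following holds for all sufficiently large $n$. Let $C$ be $(\gamma,\rho)$-dense, let $C[X,Y]$ be doubly stochastic, and put $E=C[X,Y]-I/n$. Then $1\le\Lambda(E)=O_{\gamma,\rho}(1)$ and
\[
\qper(C)=\left(1+O_{\gamma,\rho}(n^{-\alpha})\right)\frac{n!}{n^n}\cdot\frac{\Lambda(E)}{\det X\det Y}.
\]
\end{theorem}

For diagonal $C$, the exponential and the last determinant in~\eqref{eq-Lambda} cancel asymptotically. What remains is McCullagh's formula, for which the sharper error $O(1/n)$ is known~\cite{McC14}. For general $C$ these two factors need not cancel.

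\head{Lower bounds.}
Below the threshold, even a very coarse approximation is hard.

\begin{theorem}\label{thm-hard}
Fix $\gamma\in(0,1/2)$. It is NP-hard to approximate the quantum permanent of $(\gamma,1)$-dense operators within a factor $e^{(1-2\gamma)n/4}$.
\end{theorem}

The proof is a short padding reduction from the hardness theorem of Ebrahimnejad, Nagda and Oveis Gharan~\cite{ENO24}. Together, Theorems~\ref{thm-fptas} and~\ref{thm-hard} show that, unless $\mathrm P=\mathrm{NP}$, the best polynomial-time approximation ratio drops from $e^{\Omega(n)}$ to $1+\varepsilon$ as $\gamma$ crosses $1/2$. We do not determine it at $\gamma=1/2$. For the question of positivity, we can include that point.

\begin{proposition}\label{prop-edmonds}
If $C$ is $(1/2,\rho)$-dense for some $\rho>0$, then $\qper(C)>0$. For every fixed $\gamma\in(0,1/2)$, the general Edmonds problem reduces in polynomial time to deciding whether a $(\gamma,1)$-dense operator has positive quantum permanent.
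\end{proposition}

\head{An application.}
The mixed discriminant of $n\times n$ matrices $A_1,\dots,A_n$ is the coefficient of $z_1\cdots z_n$ in $\det(\sum_iz_iA_i)$.

\begin{corollary}\label{cor-mixed}
For every fixed $\kappa\ge1$, there is an FPTAS for the mixed discriminant of positive definite matrices $A_1,\dots,A_n$, each of condition number at most $\kappa$.
\end{corollary}

On this class, the factor $n^{O_\kappa(1)}$ of~\cite{Bar15} thus becomes $1+\varepsilon$. Section~\ref{sec-upper} proves Theorems~\ref{thm-fptas}--\ref{thm-formula}, Section~\ref{sec-lower} proves Theorem~\ref{thm-hard} and Proposition~\ref{prop-edmonds}, and Appendix~\ref{app-mixed} proves the corollary.

\subsection{Technique Overview}
After scaling, the input is $I/n+E$. We expand $\frac{n^n}{n!}\qper(I/n+E)=\sum_kt_k$, where $t_k$ is homogeneous of degree $k$ in $E$. The work consists of showing that $t_k$ decays geometrically and of approximating the first $O(\log(1/\varepsilon))$ terms quickly.

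\head{Density gives two spectral gaps.}
Bounds on $X$ and $Y$ follow from the counting argument of~\cite{HL08,He25}, applied in their eigenbases. Next, two subspaces of dimension above $n/2$ must intersect. This gives $\|E^\R\|\le1-\delta$ for a constant $\delta>0$, and it gives the convergence of the Sinkhorn iteration. This gap does not suffice for counting, since the skew-symmetric example has $\|E^\R\|=1/(n-1)$. We also need $\|E^\Gamma\|\le1-\delta$. This second gap holds because, above density $1/2$, no product $GZ_C$ with a fixed $G\ne0$ can be nearly symmetric or nearly skew-symmetric.

\head{A low-rank part and a fermionic remainder.}
Yi's analysis~\cite{Yi26} linearizes all of $E$ by Gaussian variables. For operators, the natural linearization has about $n^2$ variables and a covariance whose trace norm can be of order $n$. Taking absolute values can then cost $e^{\Theta(n)}$. We linearize only the large singular values of $E^\R$ and $E^\Gamma$, and estimate that part with an exponential rate below one. This step resembles the argument of Han and Niles-Weed for permanents~\cite{HN24}.

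The remainder need not be small in Frobenius norm, but it is small in spectral norm in all three ways of viewing it as a square matrix. We represent it as a quartic operator on fermionic Fock space, and show that its norm on $k$-particle states is $o(k)$. Here we use the anticommutator method of Hastings and O'Donnell~\cite{HO22} and Christiansen~\cite{Chr23}. The remainder then costs only a factor $e^{o(k)}$.

\head{Expensive terms are small.}
Computing $t_k$ directly takes time $n^{O(k)}$, which gives only a quasi-polynomial scheme. For small $k$, we write $t_k$ as a sum over directed graphs. A graph with $m$ arcs left after removing two-cycles costs $n^{m+O(1)}$ to evaluate, and its value is suppressed by $n^{-m/14}$. So the expensive graphs can be discarded. The graphs with $m=0$ sum to $\Lambda(E)$. For large $k$, we discard the terms that use the remainder more than $O(k/\log k)$ times.

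\section{Preliminary}\label{sec-prelim}

We write $\|\cdot\|_F$ and $\|\cdot\|_1$ for the Frobenius and trace norms. Orthonormality of matrices refers to the Frobenius inner product. Logarithms are natural, and $(n)_k=n(n-1)\cdots(n-k+1)$. A \emph{flattening} of a tensor $T$ with four indices is a matrix with two of the indices labelling rows and two labelling columns. Let $\|T\|_\square$ be the largest spectral norm of a flattening. Thus $\|E\|_\square=\max\{\|E\|,\|E^\R\|,\|E^\Gamma\|\}$.

\head{Tools for the quantum permanent.}
For permutations $\sigma,\tau$ of $[k]$, define
\begin{equation}\label{eq-ek}
\val(\sigma,\tau)\triangleq\sum_{i,j\in[n]^k}\prod_{v\in[k]}E_{i_vj_v,\,i_{\sigma(v)}j_{\tau(v)}},
\qquad
e_k(E)\triangleq\frac1{k!}\sum_{\sigma,\tau}\sgn(\sigma\tau)\val(\sigma,\tau),
\end{equation}
with $e_0=1$. By Wick's formula $\qper$ is a polynomial, so it extends to all Hermitian operators. Facts~\ref{fact-expansion} and~\ref{fact-fock} are proved in Appendix~\ref{app-facts}.

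\begin{fact}\label{fact-expansion}
We have $\qper(C[X,Y])=\det X\det Y\cdot\qper(C)$. For Hermitian $E$,
\[
\frac{n^n}{n!}\,\qper(I/n+E)=\sum_{k=0}^nt_k,\qquad\text{where } t_k\triangleq\frac{n^k}{(n)_k}\,e_k(E).
\]
\end{fact}

\head{Tools for operator scaling.}
The operator Sinkhorn algorithm sets $C^{(0)}=C[r(C)^{-1},I]$. It then sets $C^{(k)}=C^{(k-1)}[I,c(C^{(k-1)})^{-1}]$ for odd $k$, and $C^{(k)}=C^{(k-1)}[r(C^{(k-1)})^{-1},I]$ for even $k$.

Define linear maps $\Phi_C,\Psi_C$ on $n\times n$ matrices by
\[
\tr(X\,\Phi_C(Y))=\tr(C\,(X\otimes Y))=\tr(\Psi_C(X)\,Y).
\]
If $C\succeq0$, these maps are \emph{positive}, meaning that they preserve positive semidefiniteness. For $C'=(G\otimes H)C(G\otimes H)^*$ we have
\begin{equation}\label{eq-marginals}
r(C')=G\,\Phi_C(H^*H)\,G^*,\qquad c(C')=H\,\Psi_C(G^*G)\,H^* .
\end{equation}

\begin{lemma}[Choi~\cite{Cho74}]\label{lem-choi}
If $\Phi$ is a positive linear map with $\Phi(I)=I$, then $\Phi(W)^{-1}\preceq\Phi(W^{-1})$ for all $W\succ0$.
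\end{lemma}

\head{Tools for fermions.}
A fermionic Fock space with finitely many modes has operators $f_x$ satisfying $f_xf_y+f_yf_x=0$ and $f_xf_y^*+f_y^*f_x=\mathbf 1[x=y]$. It has a unit vector $\Omega$ with $f_x\Omega=0$ for all $x$. The vectors $f_{x_1}^*\cdots f_{x_m}^*\Omega$ with $x_1<\dots<x_m$ form an orthonormal basis, and $m$ is their \emph{particle number}. The operator $\sum_xf_x^*f_x$ multiplies each of them by $m$.

Let $\|H\|_{(m)}$ be the norm of the compression of $H$ to the states with at most $m$ particles, and let $\langle H\rangle=\langle\Omega,H\Omega\rangle$. Write $f^\#$ for either $f$ or $f^*$. Since $\|\sum_xu_xf_x^\#\|=\|u\|_2$, a singular value decomposition gives
\begin{equation}\label{eq-quadratic}
\Big\|\sum_{x,y}M_{xy}f_x^\#f_y^\#\Big\|\le\|M\|_1
\end{equation}
for each of the four choices of the two symbols $\#$.

We use $4n$ modes, named $a_p,b_p$ for $p\in[2n]$. Put
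\[
\psi_p=a_p+b_p^*,\qquad\bar\psi_p=a_p^*-b_p,\qquad\xi_{pq}=\psi_p\bar\psi_q .
\]
All the $\psi_p$ and $\bar\psi_q$ anticommute and square to zero. Hence the $\xi_{pq}$ commute, and $\xi_{pq}\xi_{p'q'}=-\xi_{pq'}\xi_{p'q}$. For a $2n\times2n$ matrix $\Xi$ and an operator $E$, define
\[
Q(\Xi)\triangleq\sum_{p,q}\Xi_{pq}\xi_{pq},\qquad
\omega(E)\triangleq\sum_{i,j,i',j'}E_{ij,i'j'}\,\xi_{ii'}\,\xi_{n+j,n+j'} .
\]

\begin{fact}\label{fact-fock}
The following hold.
\begin{enumerate}
\item $\langle e^{Q(\Xi)}\rangle=\det(I+\Xi)$ and $\langle\omega(E)^k\rangle=k!\,e_k(E)$.
\item For $\delta>0$, let $D_\delta$ multiply the $m$-particle states by $\delta^{m/4}$. Then
\[
\big\|D_\delta\, e^{Q(\Xi)}\Omega\big\|^2=\det\big((I+\Xi)^*(I+\Xi)+\delta\,\Xi^*\Xi\big).
\]
\end{enumerate}
\end{fact}

\head{Admissible operators.}
The counting argument uses only the following properties of the scaled input.

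\begin{definition}
Let $K\ge1$ and $\delta\in(0,1/2]$. A Hermitian operator $E$ on $\CC^n\otimes\CC^n$ is \emph{$(K,\delta)$-admissible} if
\[
r(E)=c(E)=0,\qquad\|E\|\le K/n,\qquad\|E^\R\|\le1-\delta,\qquad\|E^\Gamma\|\le1-\delta .
\]
\end{definition}

For such an $E$, the matrix $E^\Gamma$ is Hermitian with trace zero. Let $s_a$ denote the singular values of $E^\R$ and $\lambda_b$ the eigenvalues of $E^\Gamma$. Since $E$ has size $n^2\times n^2$,
\begin{equation}\label{eq-frobenius}
\sum_as_a^2=\sum_b\lambda_b^2=\|E\|_F^2\le K^2 .
\end{equation}

\section{Upper bounds}\label{sec-upper}

Theorems~\ref{thm-fptas} and~\ref{thm-formula} rest on the next two statements.

\begin{theorem}\label{thm-admissible}
Fix $K$ and $\delta$. There is $\alpha>0$ such that the following hold for $(K,\delta)$-admissible operators $E$.
\begin{enumerate}
\item $1\le\Lambda(E)=O_{K,\delta}(1)$, and $\sum_{k=0}^nt_k=\Lambda(E)+O_{K,\delta}(n^{-\alpha})$.
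\item For $\varepsilon\in(0,1/2]$, the sum $\sum_{k=0}^nt_k$ can be computed deterministically with additive error $\varepsilon$ in time $N^{O(1)}\varepsilon^{-O_{K,\delta}(1)}$, where $N$ is the input length.
\end{enumerate}
\end{theorem}

For $\gamma>1/2$, set
\begin{equation}\label{eq-constants}
\Delta=2\gamma-1,\qquad K=\frac1{\rho^2\Delta},\qquad\delta_0=\frac{\rho^2\Delta^3}{8K^2}=\frac{\rho^6\Delta^5}{8}.
\end{equation}

\begin{lemma}\label{lem-dense-admissible}
Let $C$ be $(\gamma,\rho)$-dense with $\gamma>1/2$, and let $n\ge1/\delta_0$. If $S=C[X,Y]$ is doubly stochastic, then $S-I/n$ is $(K,\delta_0/2)$-admissible.
\end{lemma}

Theorem~\ref{thm-formula} follows from this lemma, Fact~\ref{fact-expansion} and Theorem~\ref{thm-admissible}(1).

For Theorem~\ref{thm-fptas}, choose $n_0\ge1/\delta_0$, depending only on $\gamma$ and $\rho$, so that $\sum_kt_k\ge1/2$ whenever $n\ge n_0$. If $n<n_0$, evaluate the polynomial $\qper$ exactly. Otherwise compute $X$ and $Y$ by the Sinkhorn iteration, apply Theorem~\ref{thm-admissible}(2) with error $\varepsilon/4$, and multiply the result by $n!/(n^n\det X\det Y)$. Appendix~\ref{app-precision} checks that polynomially many bits of precision suffice.

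\subsection{Scaling a Dense Operator}
This subsection proves Theorem~\ref{thm-scaling} and Lemma~\ref{lem-dense-admissible}. Throughout it, $C$ and $P$ satisfy~\eqref{eq-dense} with $\gamma>1/2$, and the constants are those of~\eqref{eq-constants}. We write $x_i$ and $y_j$ for the eigenvalues of $X$ and $Y$. The first lemma adapts the counting argument of~\cite{HL08,He25}.

\begin{lemma}\label{lem-condition}
The operator $C$ has a doubly stochastic scaling. Every doubly stochastic scaling $C[X,Y]$ satisfies
\[
\frac1{Kn}\le x_iy_j\le\frac Kn\quad\text{for all }i,j,\qquad\frac{x_{\max}}{x_{\min}}\le K,\qquad\frac{y_{\max}}{y_{\min}}\le K .
\]
\end{lemma}

\begin{proof}
We prove the bounds first. Condition~\eqref{eq-dense} is invariant under unitary changes of basis in the two factors, so we may take $X$ and $Y$ diagonal. Put $A_{ij}=C_{ij,ij}$ and $p_{ij}=P_{ij,ij}$. These numbers lie in $[0,1]$, and $A_{ij}\ge\rho p_{ij}$. All row and column sums of $(p_{ij})$ are at least $\gamma n$. The matrix $B_{ij}=x_iA_{ij}y_j$ is doubly stochastic. Since $uv\ge u+v-1$ for $u,v\in[0,1]$, for any $i,j$ we have
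\[
\Delta n\le\sum_{k,l}(p_{kj}+p_{il}-1)B_{kl}\le\sum_{k,l}p_{kj}p_{il}B_{kl}
\le\Big(\sum_kp_{kj}x_k\Big)\Big(\sum_lp_{il}y_l\Big)\le\frac1{\rho y_j}\cdot\frac1{\rho x_i}.
\]
Thus $x_{\max}y_{\max}\le K/n$. The row and column sums of $B$ give $x_{\min}y_{\max}\ge1/n$ and $x_{\max}y_{\min}\ge1/n$. These three inequalities imply all the stated bounds.

For existence, let $t\in(0,1)$. The operator $C_t=(1-t)C+tI$ satisfies~\eqref{eq-dense} with the same $P$, and it is positive definite. So the map $Y\mapsto\Psi_{C_t}(\Phi_{C_t}(Y)^{-1})^{-1}$, normalized to have trace one, is continuous on $\{Y\succeq0:\tr Y=1\}$. By Brouwer's theorem it has a fixed point $Y\succ0$. With $X=\Phi_{C_t}(Y)^{-1}$, we get $\Psi_{C_t}(X)=\mu Y^{-1}$ for some $\mu>0$. Here $\mu n=\tr(\Psi_{C_t}(X)Y)=\tr(X\Phi_{C_t}(Y))=n$, so $\mu=1$. By~\eqref{eq-marginals}, $C_t[X,Y]$ is doubly stochastic. The bounds above and $\tr Y=1$ confine $(X,Y)$ to a compact set of positive definite pairs that does not depend on $t$. A limit point as $t\to0$ scales $C$.
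\end{proof}

Fix a doubly stochastic scaling $S=C[X,Y]$, and write $\Phi=\Phi_S$ and $\Psi=\Psi_S$. Both maps fix $I$ and preserve the trace.

\begin{lemma}\label{lem-overlap}
The map $\mathcal M(W)=\Psi(\Phi(W))-\delta_0\frac{\tr W}nI$ is positive, and $\mathcal M(I)=(1-\delta_0)I$.
\end{lemma}

\begin{proof}
It suffices to show that $\tr(\Phi(uu^*)\Phi(vv^*))\ge\delta_0/n$ for unit vectors $u,v$. Let $u'$ be the unit vector along $Y^{1/2}u$, and put $P_u=\Phi_P(u'u'^*)$. Then
\[
0\preceq P_u\preceq I,\qquad\tr P_u\ge\gamma n,\qquad\Phi(uu^*)\succeq\rho\,y_{\min}X^{1/2}P_uX^{1/2}.
\]
Suppose that $P_u$ has $h$ eigenvalues below $\Delta/2$. Then
\[
h(1-\Delta/2)\le\tr(I-P_u)\le(1-\Delta)n/2\le(1-\Delta/2)^2n/2,
\]
so $h\le(1-\Delta/2)n/2$. The same holds for $P_v$. Hence the spectral subspaces of $P_u$ and $P_v$ for the interval $[\Delta/2,1]$ meet in dimension at least $\Delta n/2$. Let $\Pi$ project onto their intersection. Then $P_u,P_v\succeq(\Delta/2)\Pi$, and Lemma~\ref{lem-condition} gives
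\[
\tr(\Phi(uu^*)\Phi(vv^*))\ge\Big(\frac{\rho\Delta y_{\min}}2\Big)^2\tr\big((\Pi X\Pi)^2\big)\ge\frac{\rho^2\Delta^3n}{8}(x_{\min}y_{\min})^2\ge\frac{\delta_0}n.\qedhere
\]
\end{proof}

The next proof compares one Sinkhorn cycle with the linear map $\Psi\circ\Phi$. For matrices, this comparison is used in~\cite{He26b}.

\begin{proof}[Proof of Theorem~\ref{thm-scaling}]
Lemma~\ref{lem-condition} gives the first assertion. Write $C^{(2t)}=(G_t\otimes H_t)S(G_t\otimes H_t)^*$, accumulating the normalizing factors from $H_0=Y^{-1/2}$, and put $W_t=H_t^*H_t$. By~\eqref{eq-marginals},
\[
W_{t+1}=\Psi\big(\Phi(W_t)^{-1}\big)^{-1},\qquad r(C^{(2t)})=I,\qquad c(C^{(2t)})=H_tW_{t+1}^{-1}H_t^* .
\]
Let $w_-$ and $w_+$ be the extreme eigenvalues of $W_t$, and let $\kappa_t=w_+/w_-$. By positivity, $w_-I\preceq W_{t+1}\preceq w_+I$. Hence the eigenvalues of $c(C^{(2t)})$ lie in $[1/\kappa_t,\kappa_t]$, and the error of $C^{(2t)}$ is at most $\kappa_t-1$.

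Put $\beta_1=1-\tr W_t/(nw_+)$ and $\beta_2=1-w_-\tr(W_t^{-1})/n$. Both lie in $[0,1]$. For $w\in[w_-,w_+]$, convexity gives $w/w_++w_-/w\le1+1/\kappa_t$. Thus $\beta_1+\beta_2\ge1-1/\kappa_t$. Lemmas~\ref{lem-choi} and~\ref{lem-overlap} give
\[
W_{t+1}\preceq\Psi(\Phi(W_t))\preceq w_+(1-\delta_0\beta_1)I,\qquad
W_{t+1}^{-1}\preceq\Psi(\Phi(W_t^{-1}))\preceq w_-^{-1}(1-\delta_0\beta_2)I .
\]
Therefore $\kappa_{t+1}\le\kappa_t\big(1-\frac{\delta_0}2(1-1/\kappa_t)\big)$, which is to say $\kappa_{t+1}-1\le(1-\delta_0/2)(\kappa_t-1)$. Since $\kappa_0\le K$, the error is at most $\varepsilon$ once $t\ge2\delta_0^{-1}\log(K/\varepsilon)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-dense-admissible}]
Let $E=S-I/n$. Its partial traces vanish. Lemma~\ref{lem-condition} gives $0\preceq S\preceq(K/n)I$, so $\|E\|\le K/n$.

Up to a permutation of columns, $E^\R$ is the matrix of the map $W\mapsto\Phi(W)-(\tr W/n)I$. So $\|E^\R\|^2$ is the largest eigenvalue of $\Psi\circ\Phi$ on traceless Hermitian matrices. On that space $\Psi\circ\Phi=\mathcal M$, and Lemma~\ref{lem-overlap} gives $\|\mathcal M(W)\|\le(1-\delta_0)\|W\|$. Hence $\|E^\R\|\le1-\delta_0/2$.

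It remains to bound the partial transpose. Let $W$ be an $n\times n$ matrix with $\|W\|_F=1$, and put $M=W^*Z_S$. Then $\Ex\|M\|_F^2=\tr(W^*r(S)W)=1$ and $\Ex\sum_{j,j'}M_{j'j}\overline{M_{jj'}}=\langle W,S^\Gamma W\rangle$. Hence
\begin{equation}\label{eq-sym}
\Ex\|M\pm M^T\|_F^2=2\pm2\langle W,S^\Gamma W\rangle .
\end{equation}
We may take $Z_S=X^{1/2}Z_C(Y^{1/2})^T$. Then $M=Y^{1/2}(GZ_C)(Y^{1/2})^T$, where $G=Y^{-1/2}W^*X^{1/2}$. Since $C\succeq\rho P$,
\[
\Ex\|M\pm M^T\|_F^2\ge\rho\,y_{\min}^2\,\Ex\|GZ_P\pm(GZ_P)^T\|_F^2 .
\]
Write $G=U\diag(d_1,\dots,d_n)V$ with $U,V$ unitary and $d_i\ge0$, and put $Z'=VZ_P(U^T)^{-1}$. Then $GZ_P=U\diag(d)Z'U^T$. The covariance of $Z'$ satisfies the first three conditions in~\eqref{eq-dense}. Let $p_{ij}=\Ex|Z'_{ij}|^2$. For $i\ne j$, the covariance matrix of the pair $(Z'_{ij},Z'_{ji})$ is at most $I$ and has trace $p_{ij}+p_{ji}$. Its smaller eigenvalue is therefore at least $p_{ij}+p_{ji}-1$. It follows that
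\begin{align*}
\Ex\|GZ_P\pm(GZ_P)^T\|_F^2&\ge\sum_{i\ne j}\Ex|d_iZ'_{ij}\pm d_jZ'_{ji}|^2\ge\sum_{i\ne j}(d_i^2+d_j^2)(p_{ij}+p_{ji}-1)\\
&=2\sum_id_i^2\sum_{j\ne i}(p_{ij}+p_{ji}-1)\ge2(\Delta n-1)\|G\|_F^2 .
\end{align*}
We have $\Delta n\ge2$ and $\|G\|_F^2\ge x_{\min}/y_{\max}$. So, for either sign, the left side of~\eqref{eq-sym} is at least
\[
\rho\Delta n\cdot x_{\min}y_{\min}\cdot\frac{y_{\min}}{y_{\max}}\ge\frac{\rho\Delta}{K^2}\ge8\delta_0 .
\]
Hence $\|S^\Gamma\|\le1-4\delta_0$, and $\|E^\Gamma\|\le\|S^\Gamma\|+1/n\le1-3\delta_0$.
\end{proof}

\subsection{Geometric Decay of the Expansion}\label{sec-decay}
For the rest of Section~\ref{sec-upper}, $E$ is any $(K,\delta)$-admissible operator. Implicit constants may depend on $K$ and $\delta$, except in the expressions $n^{O(1)}$ and $N^{O(1)}$. The goal of this subsection is the following bound.

\begin{lemma}\label{lem-decay}
For $0\le k\le n$, we have $|t_k|=O(e^{-\delta^2k/2})$.
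\end{lemma}

Fix an integer $L\in[1,n]$, and put $\eta=L^{-1/4}$. The singular value decomposition of $E^\R$ and the spectral decomposition of $E^\Gamma$ read
\begin{equation}\label{eq-two-decompositions}
E_{ij,i'j'}=\sum_as_a(U_a)_{ii'}(V_a)_{jj'}=\sum_b\lambda_b(W_b)_{ij'}\overline{(W_b)_{i'j}},
\end{equation}
where $\{U_a\}$, $\{V_a\}$ and $\{W_b\}$ are orthonormal families. Since $r(E)=c(E)=0$, the matrices $U_a,V_a$ are traceless whenever $s_a>0$.

Let $E_1$ consist of the terms of the first sum with $s_a\ge\eta$. Let $E_2$ consist of the terms of the second sum with $|\lambda_b|\ge\eta$. By~\eqref{eq-frobenius}, the total number $d$ of retained terms satisfies $d\le2K^2\sqrt L$. Define
\[
E_3=E-E_1-E_2,\qquad\omega_\low=\omega(E_1+E_2),\qquad\omega_\rem=\omega(E_3).
\]
The last two operators commute. So Fact~\ref{fact-fock}(1) gives
\begin{equation}\label{eq-tkj}
t_k=\sum_{j=0}^kt_{k,j},\qquad t_{k,j}\triangleq\frac{n^k}{(n)_k}\cdot\frac{\langle\omega_\rem^{\,j}\,\omega_\low^{\,k-j}\rangle}{j!\,(k-j)!}.
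\end{equation}
We estimate the low-rank part first.

\begin{lemma}\label{lem-low}
For $0\le m\le n$,
\[
\frac1{m!}\big\|D_\delta\,\omega_\low^m\Omega\big\|\le3(m+1)^{d+1}(1-\delta^2)^m\frac{(n)_m}{n^m}.
\]
\end{lemma}

\begin{proof}
By the identity $\xi_{ii'}\xi_{n+j,n+j'}=-\xi_{i,n+j'}\xi_{n+j,i'}$, the terms of $E_1$ and $E_2$ contribute to $\omega_\low$, respectively,
\[
s_a\,Q\begin{pmatrix}U_a&0\\0&0\end{pmatrix}Q\begin{pmatrix}0&0\\0&V_a\end{pmatrix}
\qquad\text{and}\qquad
-\lambda_b\,Q\begin{pmatrix}0&W_b\\0&0\end{pmatrix}Q\begin{pmatrix}0&0\\W_b^*&0\end{pmatrix}.
\]
The four kinds of matrices occupy different blocks. After absorbing signs, we can therefore write
\[
\omega_\low=\sum_{\ell=1}^d\theta_\ell\,Q(F_\ell)Q(G_\ell),\qquad0<\theta_\ell\le1-\delta,
\]
where the $2d$ matrices $F_\ell,G_\ell$ are orthonormal and traceless. Let $g$ be a standard complex Gaussian vector in $\CC^d$, and put $\Xi=\sum_\ell\sqrt{\theta_\ell}\,(g_\ell F_\ell+\bar g_\ell G_\ell)$. The operators $Q(\cdot)$ commute and are nilpotent, so
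\begin{equation}\label{eq-linearize}
\Ex e^{zQ(\Xi)}=e^{z^2\omega_\low},\qquad\text{that is,}\qquad\frac{\omega_\low^m}{m!}=\Ex\frac{Q(\Xi)^{2m}}{(2m)!}.
\end{equation}

We have $\tr\Xi=0$ and $\|\Xi\|_F^2\le2(1-\delta)\|g\|^2$. Apply Fact~\ref{fact-fock}(2) to $z\Xi$, and apply the AM--GM inequality to the $2n$ eigenvalues of the matrix there. For all $z\in\CC$ this gives
\[
\big\|D_\delta\, e^{zQ(\Xi)}\Omega\big\|\le\Big(1+\frac{(1+\delta)|z|^2\|\Xi\|_F^2}{2n}\Big)^n\le\Big(1+\frac{(1-\delta^2)|z|^2\|g\|^2}n\Big)^n .
\]
Cauchy's estimate for the coefficient of $z^{2m}$ yields
\[
\frac{\|D_\delta\, Q(\Xi)^{2m}\Omega\|}{(2m)!}\le\Big(\frac{(1-\delta^2)\|g\|^2}n\Big)^m\inf_{x>0}\frac{(1+x)^n}{x^m}.
\]
The infimum equals $n^n/(m^m(n-m)^{n-m})$, which is at most $3\sqrt{m+1}\binom nm$ by Stirling's formula. Also $\Ex\|g\|^{2m}=d(d+1)\cdots(d+m-1)\le m!\,(m+1)^d$. Taking expectations and using~\eqref{eq-linearize} proves the lemma.
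\end{proof}

The remainder needs a bound for quartic operators. For $0\le p\le4$ and a tensor $T$ indexed by the modes, put
\[
H_p(T)\triangleq\sum_{x_1,\dots,x_4}T_{x_1x_2x_3x_4}\,f_{x_1}^*\cdots f_{x_p}^*\,f_{x_{p+1}}\cdots f_{x_4}.
\]
The next lemma is a version of the estimates in~\cite{HO22,Chr23}. We prove it in the form we need.

\begin{lemma}\label{lem-quartic}
For $m\ge1$, we have $\|H_p(T)\|_{(m)}\le20\,m\,\|T\|_\square^{1/2}\|T\|_F^{1/2}+7\sqrt m\,\|T\|_F$.
\end{lemma}

\begin{proof}
Let $\mu$ be the maximum of $\|H_p(T)\|_{(m)}$ over all $p$ and all $T$ with $\|T\|_F\le1$. It is finite because the space has finite dimension.

Passing to the adjoint if necessary, assume $p\ge1$. Then $H_p(T)=\sum_xf_x^*A_x$, where $A_x$ is cubic and normal ordered, meaning that creation operators stand on the left. For unit vectors $u,v$ with at most $m$ particles,
\[
|\langle u,H_p(T)v\rangle|^2\le\sum_x\|f_xu\|^2\sum_x\|A_xv\|^2\le m\,\Big\langle v,\sum_x(A_x^*A_x+A_xA_x^*)\,v\Big\rangle .
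\]
Normal order both products by Wick's theorem. The two terms without contractions cancel, because $A_x$ has odd degree. Each product also has at most $9$, $18$ and $6$ terms with one, two and three contractions, respectively. After summing over $x$, these are bounded as follows.
\begin{itemize}
\item A term with one contraction is $\pm H_{p'}(T')$, where $T'$ is obtained by contracting $T$ with $\overline T$ along two indices. So $T'$ is a product of two flattenings, up to reordering its indices, and $\|T'\|_F\le\|T\|_\square\|T\|_F$. Hence $\|H_{p'}(T')\|_{(m)}\le\mu\|T\|_\square\|T\|_F$.
\item A term with two contractions is quadratic. Its coefficient matrix is a product of two matrices of Frobenius norm $\|T\|_F$. By~\eqref{eq-quadratic}, the term has norm at most $\|T\|_F^2$.
\item A term with three contractions is a scalar of modulus at most $\|T\|_F^2$.
\end{itemize}
Consequently,
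\begin{equation}\label{eq-bootstrap}
\|H_p(T)\|_{(m)}^2\le m\left(18\mu\,\|T\|_\square\|T\|_F+48\,\|T\|_F^2\right).
\end{equation}
Since $\|T\|_\square\le\|T\|_F$, this gives $\mu^2\le18m\mu+48m$, and so $\mu\le21m$. Substituting into~\eqref{eq-bootstrap} proves the lemma.
\end{proof}

\begin{lemma}\label{lem-rem}
$\|\omega_\rem\|_{(4L)}=O(L^{7/8})$.
\end{lemma}

\begin{proof}
We first show that $\|E_3\|_\square=O(\eta)$. The contraction of $E$ with four unit vectors has modulus at most $\|E\|\le K/n$. An $n\times n$ matrix of Frobenius norm one has trace norm at most $\sqrt n$. Hence contracting any two indices of $E$ with such a matrix leaves a matrix of spectral norm at most $K/\sqrt n$. By~\eqref{eq-two-decompositions}, each of $s_aU_a$, $s_aV_a$ and $\lambda_bW_b$ arises in this way. Thus
\[
\|U_a\|,\|V_a\|\le\frac K{s_a\sqrt n},\qquad\|W_b\|\le\frac K{|\lambda_b|\sqrt n}.
\]
A retained term has rank one in the flattening from which it was selected. In the other two flattenings it is a Kronecker product of its two matrices, up to transposing them and permuting rows and columns. There its norm is $s_a\|U_a\|\|V_a\|$ or $|\lambda_b|\|W_b\|^2$, which is at most $K^2/(\eta n)$. Moreover,
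\[
\|(E-E_1)^\R\|\le\eta,\qquad\|(E-E_2)^\Gamma\|\le\eta,\qquad\|E\|\le K\eta .
\]
Since $d\le2K^2/\eta^2$ and $1/n\le\eta^4$, we conclude that $\|E_3\|_\square\le K\eta+dK^2/(\eta n)\le3K^4\eta$.

We also have $\|E_3\|_F\le3K$. The partial traces of $E$ and $E_1$ vanish, so $r(E_3)=-\sum_{|\lambda_b|\ge\eta}\lambda_bW_bW_b^*$ has trace norm at most $d$. The same bound holds for $c(E_3)$.

Now put $\xi^\circ_{pq}=\xi_{pq}-\mathbf 1[p=q]=-a_q^*a_p-a_pb_q+b_p^*a_q^*-b_p^*b_q$. Then
\[
\omega_\rem=\sum(E_3)_{ij,i'j'}\,\xi^\circ_{ii'}\xi^\circ_{n+j,n+j'}+\sum r(E_3)_{ii'}\,\xi^\circ_{ii'}+\sum c(E_3)_{jj'}\,\xi^\circ_{n+j,n+j'}+\tr E_3 .
\]
By~\eqref{eq-quadratic}, the last three terms have total norm at most $9d=O(\sqrt L)$. In the first term the two factors use disjoint modes, so normal ordering only changes signs. That term is therefore a sum of $16$ operators $\pm H_p(T)$, where each $T$ is $E_3$ with its indices reordered and with zeros added. Lemma~\ref{lem-quartic} bounds each of them by $O(L\sqrt\eta+\sqrt L)=O(L^{7/8})$.
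\end{proof}

\begin{lemma}\label{lem-mixed}
There is $B=B(K,\delta)$ such that, for $0\le j\le k\le L\le n$,
\[
|t_{k,j}|\le3(L+1)^{d+1}(1-\delta^2)^k\,\frac{(BL^{15/16})^{2j}}{(j!)^2}.
\]
\end{lemma}

\begin{proof}
Put $m=k-j$. Each application of $\omega_\rem^*$ adds at most four particles. Hence
\[
|\langle\omega_\rem^j\omega_\low^m\rangle|=\big|\big\langle D_\delta^{-1}(\omega_\rem^*)^j\Omega,\;D_\delta\,\omega_\low^m\Omega\big\rangle\big|
\le\delta^{-j}\,\|\omega_\rem\|_{(4L)}^j\,\|D_\delta\,\omega_\low^m\Omega\| .
\]
Next,
\[
\frac{n^k}{(n)_k}\cdot\frac{(n)_m}{n^m}=\frac{n^j}{(n-m)_j}\le\frac{(2L)^j}{j!}.
\]
Indeed, if $L\ge n/2$, this follows from $(n-m)_j\ge j!$. If $L<n/2$, every factor of $(n-m)_j$ exceeds $n/2$, and $2^j\le(2L)^j/j!$. Insert these two bounds and Lemmas~\ref{lem-low} and~\ref{lem-rem} into~\eqref{eq-tkj}, and absorb $\delta^{-j}(1-\delta^2)^{-j}$ into $B^{2j}$.
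\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-decay}]
We have $t_0=1$. For $k\ge1$, apply Lemma~\ref{lem-mixed} with $L=k$. Since $d=O(\sqrt k)$ and $\sum_jx^{2j}/(j!)^2\le e^{2x}$, we get
\[
|t_k|\le(1-\delta^2)^k\exp\big(O(k^{15/16})\big)=O(e^{-\delta^2k/2}).\qedhere
\]
\end{proof}

\subsection{Diagrams for the Terms of Low Order}
If $\sigma$ or $\tau$ has a fixed point, then $\val(\sigma,\tau)=0$, because the partial traces of $E$ vanish. We call a pair $(\sigma,\tau)$ without fixed points a \emph{diagram}. We draw it on the vertex set $[k]$, with red arcs $v\to\sigma(v)$ and blue arcs $v\to\tau(v)$. In~\eqref{eq-ek}, each arc carries an index in $[n]$. Each vertex carries an entry of $E$, whose row is given by the two incoming arcs and whose column is given by the two outgoing arcs.

A \emph{digon} is a pair of arcs $u\to v$ and $v\to u$, of any colours. Remove digons one at a time until none is left, and call the remaining arcs \emph{free}. Their number does not depend on the choices made, and we call it the \emph{defect}. Every vertex lies in at most two of the removed digons, so these digons form disjoint paths and cycles. Let $e_{k,m}$ be the contribution to $e_k(E)$ from the diagrams of defect $m$.

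\begin{lemma}\label{lem-defect}
The diagrams on $[k]$ with defect $m$ fall into at most $32^kk^m$ isomorphism classes, and each of them satisfies $|\val(\sigma,\tau)|\le K^kn^{-m/14}$. In particular,
\begin{equation}\label{eq-defect}
|e_{k,m}|\le(32K)^kn^{-m/28}\qquad\text{for }k\le n^{1/28}.
\end{equation}
\end{lemma}

\begin{proof}
Relabel the vertices so that each path or cycle of digons runs through an interval of $[k]$ in order. An arc leaving $v$ is then of one of four types: it is free, or it goes to $v+1$, to $v-1$, or to the other end of the interval. The diagram is determined by the intervals, the types of the $2k$ arcs, and the heads of the free arcs. There are at most $2^k\cdot4^{2k}\cdot k^m$ such \emph{codes}.

To bound the value, we find an order of the vertices with few backward arcs. The argument is a simple case of the Berger--Shor bound on acyclic subgraphs~\cite{BS90}. Each arc meets at most six others, so there are at least $m/7$ vertex-disjoint free arcs. Make the two ends of each such arc a block, tail first, and make every other vertex a block by itself. All free arcs inside blocks point forward. Order the blocks arbitrarily. In this order of the blocks or in its reverse, at most half of the free arcs between blocks point backward. Each digon has exactly one backward arc. So the number $h$ of backward arcs satisfies
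\[
h\le\frac{2k-m}2+\frac{m-m/7}2=k-\frac m{14}.
\]

Fix the indices on the backward arcs, in one of $n^h$ ways. What remains is an acyclic circuit. Its value is one matrix entry of a product of $k$ operators of the form $E\otimes I$, with permutations of tensor factors between them. This entry has modulus at most $\|E\|^k$. Hence $|\val(\sigma,\tau)|\le n^h(K/n)^k\le K^kn^{-m/14}$. Each isomorphism class has at most $k!$ members, which gives~\eqref{eq-defect}.
\end{proof}

\begin{lemma}\label{lem-rings}
We have $|e_{k,0}|=O((1+\delta)^{-k})$ for all $k\ge0$, and $\sum_{k\ge0}e_{k,0}=\Lambda(E)\ge1$.
\end{lemma}

\begin{proof}
A connected diagram of defect zero on $\ell\ge2$ vertices is one cycle of digons. If one digon at a vertex is monochromatic, the other is monochromatic of the opposite colour. So there are two kinds of such diagrams, and both have sign $+1$.
\begin{itemize}
\item Red and blue digons alternate. Then $\ell$ is even, and there are $(\ell-1)!$ such diagrams. Since $E$ is Hermitian, we may choose $U_a$ and $V_a$ in~\eqref{eq-two-decompositions} Hermitian. Each digon then contributes $\tr(U_aU_{a'})$ or $\tr(V_aV_{a'})$, which equals $\mathbf 1[a=a']$. The value is $\sum_as_a^\ell$.
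\item Every digon has both colours. Then $\sigma$ is an $\ell$-cycle and $\tau=\sigma^{-1}$, and there are $(\ell-1)!$ such diagrams. Number the vertices along $\sigma$. The factor at $v$ is $E^\Gamma_{i_vj_{v-1},\,i_{v+1}j_v}$, so the value is $\tr\big((E^\Gamma)^\ell\big)=\sum_b\lambda_b^\ell$.
\end{itemize}
The two kinds coincide when $\ell=2$ and are disjoint otherwise. Signs and values multiply over components. The exponential formula therefore gives
\begin{equation}\label{eq-rings}
\sum_{k\ge0}e_{k,0}z^k=\exp\Big(\sum_{h\ge2}\frac{z^{2h}}{2h}\sum_as_a^{2h}+\sum_{\ell\ge2}\frac{z^\ell}\ell\sum_b\lambda_b^\ell\Big).
\end{equation}
For $|z|\le1+\delta$, all the numbers $|z|s_a$ and $|z\lambda_b|$ are at most $1-\delta^2$. By~\eqref{eq-frobenius}, the exponent is then $O(1)$, and Cauchy's estimate gives the bound on $e_{k,0}$. At $z=1$, the exponent equals
\[
\frac12\sum_a\big(-\log(1-s_a^2)-s_a^2\big)+\sum_b\big(-\log(1-\lambda_b)-\lambda_b\big).
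\]
Every summand is nonnegative. By~\eqref{eq-frobenius} and $\sum_b\lambda_b=0$, the total is $\log\Lambda(E)$.
\end{proof}

\subsection{Combining the Two Estimates}

\begin{proof}[Proof of Theorem~\ref{thm-admissible}(1)]
Lemma~\ref{lem-rings} gives $1\le\Lambda(E)=O(1)$, and Lemma~\ref{lem-decay} gives $\sum_k|t_k|=O(1)$. So we may assume that $n$ is large. Let $k_0=\lfloor\log n/(56\log(32K))\rfloor$. By the same two lemmas, the terms with $k>k_0$ contribute $n^{-\Omega(1)}$ to both $\sum_kt_k$ and $\sum_ke_{k,0}$. For $k\le k_0$, Lemma~\ref{lem-decay} and~\eqref{eq-defect} give
\[
|t_k-e_k(E)|=|t_k|\Big(1-\frac{(n)_k}{n^k}\Big)=O\Big(\frac{k^2}n\Big),\qquad
|e_k(E)-e_{k,0}|\le\sum_{m=1}^{2k}|e_{k,m}|\le2k\,n^{-1/56}.
\]
Summing over $k\le k_0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-admissible}(2)]
By Lemma~\ref{lem-decay}, we can choose an integer $L=O(\log(1/\varepsilon))$ with
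\[
\sum_{L<k\le n}|t_k|\le\varepsilon/3\qquad\text{and}\qquad e^{-L}\le\varepsilon/3 .
\]
We may also require $L$ to exceed any given constant. We show how to compute $\sum_{k\le\min\{L,n\}}t_k$ with error $e^{-L}$ in $2^{O(L)}n^{O(1)}$ operations. The last third of the error is reserved for rounding, which is treated in Appendix~\ref{app-precision}.

\medskip\noindent\emph{Case 1: $L\le n^{1/28}$.}
Put $M=\lfloor28L\log(400K)/\log n\rfloor$, and keep only the diagrams of defect at most $M$. Here $n^k/(n)_k\le2$. By~\eqref{eq-defect}, the error is at most $4L^2(32K)^L(400K)^{-L}\le e^{-L}$.

Note that $L^M\le n^M=2^{O(L)}$. For each $k\le L$, list the $2^{O(L)}$ codes from the proof of Lemma~\ref{lem-defect} that have at most $M$ free arcs. Keep those that describe a diagram of defect at most $M$, and retain one from each isomorphism class. An isomorphism between connected diagrams is determined by the image of one vertex. So we can test isomorphism, and count automorphisms, in polynomial time. The class of $(\sigma,\tau)$ contributes $\sgn(\sigma\tau)\val(\sigma,\tau)/|\mathrm{Aut}(\sigma,\tau)|$ to $e_k(E)$.

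To compute the value, enumerate the at most $n^M$ assignments of indices to the free arcs. For each assignment, the remaining sum factors over the paths and cycles of digons. Each factor is evaluated by multiplying at most $k$ matrices of dimension at most $n^2$.

\medskip\noindent\emph{Case 2: $n^{1/28}<L\le n$.}
Use the decomposition of Section~\ref{sec-decay} with this $L$. Keep only the terms $t_{k,j}$ with $j\le J\triangleq\lceil100L/\log L\rceil$. For $j>J$ and $L$ large,
\[
\frac{(BL^{15/16})^{2j}}{(j!)^2}\le\Big(\frac{eBL^{15/16}}j\Big)^{2j}\le L^{-j/10}\le e^{-10L}.
\]
By Lemma~\ref{lem-mixed} and $d=O(\sqrt L)$, the error is at most $3(L+1)^{d+3}e^{-10L}\le e^{-L}$.

For $j\le J$, expand $\omega_\rem^j$ into $n^{4j}$ monomials in the $\xi_{pq}$. Since $\log n\le28\log L$, there are $2^{O(L)}$ of them. Let $\pi$ be one such monomial. By~\eqref{eq-linearize}, $\langle\pi\,\omega_\low^m\rangle/m!$ is the expectation of the part of $\langle\pi\,e^{Q(\Xi)}\rangle$ that has degree $2m$ in $(g,\bar g)$. By Fact~\ref{fact-fock}(1), $\langle\pi\,e^{Q(\Xi)}\rangle$ is a derivative of $\det(I+\Xi)$ with respect to entries of $\Xi$. So it is zero or a signed minor of $I+\Xi$.

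Treat $g_\ell$ and $\bar g_\ell$ as $2d$ formal variables. The minor has degree at most $2n$ in them, so its coefficients can be interpolated from $(2n+1)^{2d}=2^{O(\sqrt L\log L)}$ determinants. The expectation is then read off from $\Ex g_\ell^u\bar g_\ell^v=u!\,\mathbf 1[u=v]$.

\medskip\noindent\emph{Case 3: $L>n$.}
The Fock space has dimension $16^n\le16^L$. Compute the vectors $\omega(E)^k\Omega$ for $k\le n$ explicitly. By Fact~\ref{fact-fock}(1), they give every $t_k$ exactly.
\end{proof}

\section{Lower bounds}\label{sec-lower}

\subsection{Hardness of Approximation for Each $\gamma<1/2$}
We use the following consequence of~\cite[Theorem~1.2]{ENO24}. That theorem allows any constant below Euler's constant $0.577\ldots$ in place of $0.55$.

\begin{theorem}[Ebrahimnejad, Nagda and Oveis Gharan]\label{thm-eno}
Given a Hermitian positive semidefinite $q\times q$ matrix $H$, it is NP-hard to compute a number $V$ with $\per(H)\le V\le e^{0.55q}\per(H)$.
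\end{theorem}

The padding below is of the standard block triangular kind. The slow instances of~\cite{He25} are built on a similar pattern, with a middle block of size two.

\begin{lemma}\label{lem-padding}
Fix $\gamma\in(0,1/2)$. Given an operator $0\preceq C_0\preceq I$ on $\CC^q\otimes\CC^q$, one can construct in polynomial time a $(\gamma,1)$-dense operator $C$ on $\CC^n\otimes\CC^n$ such that
\[
n=2m+q\le\frac q{1-2\gamma}+4\qquad\text{and}\qquad\qper(C)=(m!)^2\,\qper(C_0).
\]
\end{lemma}

\begin{proof}
Choose an integer $m$ with $0\le m-\gamma q/(1-2\gamma)\le2$. Then $m\ge\gamma n$. Let $C$ be the covariance of
\[
Z=\begin{pmatrix}G_1&G_2&G_3\\0&Z_{C_0}&G_4\\0&0&G_5\end{pmatrix},
\]
where the diagonal blocks have sizes $m,q,m$. The entries of $G_1,\dots,G_5$ are standard complex Gaussians, independent of each other and of $Z_{C_0}$. Let $P$ be the coordinate projection onto their positions. Every row and column contains at least $m$ of these positions, and $P\preceq C\preceq I$. So $C$ is $(\gamma,1)$-dense. Finally, $\det Z=\det G_1\det Z_{C_0}\det G_5$, and $\Ex|\det G_1|^2=\Ex|\det G_5|^2=m!$.
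\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-hard}]
Let $H\ne0$ be an instance of Theorem~\ref{thm-eno} with $q\ge40$. After dividing by its trace, we have $H\preceq I$. Let $h$ be a complex Gaussian vector with covariance $H$, and let $C_0$ be the covariance of the matrix $\diag(h)$. Then $C_0\preceq I$, and Wick's formula gives $\qper(C_0)=\Ex\prod_i|h_i|^2=\per(H)$. Construct $C$ by Lemma~\ref{lem-padding}.

Suppose that we can estimate $\qper(C)$ within a factor $e^{(1-2\gamma)n/4}$ in either direction. After rescaling, this gives an upper bound on $\per(H)$ that is too large by a factor of at most $e^{(1-2\gamma)n/2}<e^{q/2+2}\le e^{0.55q}$. By Theorem~\ref{thm-eno}, this task is NP-hard.
\end{proof}

\subsection{The Threshold for Positivity}

\begin{proof}[Proof of Proposition~\ref{prop-edmonds}]
Given matrices $A_1,\dots,A_s$, view them as vectors in $\CC^q\otimes\CC^q$. Let $C_0$ be the sum of their outer products, divided by its trace. Then $\qper(C_0)>0$ exactly when their span contains an invertible matrix. Lemma~\ref{lem-padding} now gives the reduction.

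The first assertion uses the argument of Flanders~\cite{Fla62}. Let $P$ satisfy~\eqref{eq-dense} with $\gamma=1/2$, and let $\mathcal V$ be its range. Since $\mathcal V$ lies in the range of $C$, it suffices to find an invertible matrix in $\mathcal V$. Suppose that the largest rank in $\mathcal V$ is $s<n$. After unitary changes of basis, it is attained by $A=\diag(d_1,\dots,d_s,0,\dots,0)$.

For $B\in\mathcal V$ and $i,j>s$, the minor of $A+zB$ on rows $[s]\cup\{i\}$ and columns $[s]\cup\{j\}$ vanishes for all $z$. Its linear coefficient gives $B_{ij}=0$. For $i=j=n$, its quadratic coefficient then gives
\[
\sum_{l\le s}B_{nl}B_{ln}/d_l=0 .
\]
Let $\Pi$ project onto the $2s$ coordinates in this sum. A nondegenerate quadratic form in $2s$ variables vanishes on $\Pi\mathcal V$, so $\dim\Pi\mathcal V\le s$. All other coordinates in row $n$ or column $n$ vanish on $\mathcal V$. Since $0\preceq P\preceq I$,
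\[
n\le r(P)_{nn}+c(P)_{nn}=\tr(\Pi P\Pi)\le\operatorname{rank}(\Pi P\Pi)\le s,
\]
which is a contradiction.
\end{proof}

\appendix

\section{Proofs of Facts~\ref{fact-expansion} and~\ref{fact-fock}}\label{app-facts}

\begin{proof}[Proof of Fact~\ref{fact-expansion}]
The first identity holds because $X^{1/2}Z_C(Y^{1/2})^T$ has covariance $C[X,Y]$.

Both sides of the second identity are polynomials in $E$, so we may assume $E\succeq0$. Write $Z_{I/n+E}=n^{-1/2}G+Z$, where $Z=Z_E$ and $G$ is an independent standard complex Gaussian matrix. The determinant of this sum is a signed sum of products of a minor of $Z$ and the complementary minor of $n^{-1/2}G$. Distinct minors of $G$ are orthogonal, and a minor of order $n-k$ has second moment $(n-k)!$. Hence
\[
\qper(I/n+E)=\sum_{k=0}^n\frac{(n-k)!}{n^{n-k}}\,\Ex\sum_{|U|=|V|=k}|\det Z_{U,V}|^2 .
\]
The inner sum equals
\[
\frac1{k!}\sum_{i,j\in[n]^k}\ \sum_{\pi}\sgn(\pi)\prod_{v\in[k]}Z_{i_vj_v}\prod_{u\in[k]}\overline{Z_{i_uj_{\pi(u)}}},
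\]
where $\pi$ ranges over the permutations of $[k]$. Wick's formula pairs each $v$ with $u=\sigma(v)$ and sums over $\sigma$. With $\tau=\pi\sigma$, the expectation is $e_k(E)$.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact-fock}]
(1) We claim that
\[
\langle\xi_{p_1q_1}\cdots\xi_{p_mq_m}\rangle=\det\big(\mathbf 1[p_u=q_v]\big)_{u,v\in[m]} .
\]
Both sides are alternating in the $p_u$ and in the $q_v$, so we may assume that each list has distinct entries. If the two lists differ as sets, then for some $p$ exactly one factor acts on the modes $a_p,b_p$, and both sides vanish. Otherwise we may assume $p_u=q_u$ for all $u$. Then $\prod_u\xi_{p_up_u}\Omega=\prod_u(1+b_{p_u}^*a_{p_u}^*)\Omega$, and both sides equal one.

By the claim, $\langle Q(\Xi)^m\rangle/m!$ is the sum of the principal minors of $\Xi$ of order $m$. This gives the first identity. For a monomial of $\omega(E)^k$, the determinant factors into one for the indices at most $n$ and one for the indices above $n$. Expanding these over $\sigma$ and $\tau$ gives~\eqref{eq-ek}.

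(2) By continuity, we may assume that $\Xi=T\diag(x)T^{-1}$ with every $x_s\ne-1$. Define
\[
\tilde a_s=\sum_pT_{ps}a_p,\qquad\tilde b_s^\dagger=\sum_pT_{ps}b_p^*,\qquad\tilde a_s^\dagger=\sum_q(T^{-1})_{sq}a_q^*,\qquad\tilde b_s=\sum_q(T^{-1})_{sq}b_q .
\]
Here $\dagger$ is only a label. These operators satisfy the same anticommutation relations as $a_s,b_s^*,a_s^*,b_s$, and $\tilde a_s\Omega=\tilde b_s\Omega=0$. Also $Q(\Xi)=\sum_sx_s(\tilde a_s+\tilde b_s^\dagger)(\tilde a_s^\dagger-\tilde b_s)$. With $M=\Xi(I+\Xi)^{-1}$, it follows that
\[
e^{Q(\Xi)}\Omega=\prod_s\big(1+x_s+x_s\tilde b_s^\dagger\tilde a_s^\dagger\big)\Omega=\det(I+\Xi)\exp\Big(\sum_{p,q}M_{pq}b_p^*a_q^*\Big)\Omega .
\]
The nonzero coordinates of $\exp(\sum M_{pq}b_p^*a_q^*)\Omega$ are signed minors of $M$. Each minor of order $s$ occurs once, on a state with $2s$ particles. By the Cauchy--Binet formula,
\[
\|D_\delta\, e^{Q(\Xi)}\Omega\|^2=|\det(I+\Xi)|^2\det(I+\delta M^*M).
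\]
Since $M(I+\Xi)=\Xi$, this is the stated determinant.
\end{proof}

\section{Numerical precision}\label{app-precision}

\subsection*{The algorithm of Theorem~\ref{thm-admissible}}
Cases~1 and~3 use exact rational arithmetic. The numbers have polynomial length, because every intermediate value is a polynomial of degree at most $n$ in the entries of $E$, with coefficients of polynomial length.

In Case~2, the output is a polynomial in the entries of $E$, $F_\ell$ and $G_\ell$ and in the numbers $\sqrt{\theta_\ell}$. Its degree is $\poly(n)$, the absolute values of its coefficients sum to at most $\exp(\poly(n))$, and its arguments have modulus at most $K$. So it suffices to know these arguments to $\poly(n,\log(1/\varepsilon))$ bits, and then to compute exactly with the approximations.

The arguments come from the spectral decompositions of the rational Hermitian matrices $(E^\R)^*E^\R$ and $E^\Gamma$. By the standard root separation bounds, their distinct eigenvalues differ by at least $\exp(-\poly(N))$. The same holds for the distance from an eigenvalue to the threshold $\eta^2$ or $\pm\eta$, unless that distance is zero. Thus in polynomial time we can select the retained eigenvalues and approximate an orthonormal basis of each of their eigenspaces.

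\subsection*{The scaling step in Theorem~\ref{thm-fptas}}
In the notation of the proof of Theorem~\ref{thm-scaling}, the matrices $Y_t=Y^{1/2}W_tY^{1/2}$ satisfy the rational recursion
\[
Y_0=I,\qquad Y_{t+1}=\Psi_C\big(\Phi_C(Y_t)^{-1}\big)^{-1}.
\]
The spectral intervals of the $W_t$ are nested, and $\kappa_t-1$ decays geometrically. So $Y_t$ converges geometrically to a positive multiple of $Y$. We may take $Y$ to be this limit, with $X=\Phi_C(Y)^{-1}$. The eigenvalues of every $Y_t$ lie in $[K^{-1},K]$. The recursion is monotone and homogeneous of degree one, so relative rounding errors in the semidefinite order are not amplified. Hence we can compute $X$, $Y$ and $E=C[X,Y]-I/n$ to $p$ bits in time polynomial in $N$ and $p$.

Project the rational approximation of $E$ orthogonally onto the Hermitian operators with zero partial traces. For a suitable $p=\poly(n,\log(1/\varepsilon))$, the result is a rational $(2K,\delta_0/4)$-admissible operator. By the coefficient bound used above, replacing $E$ with it changes $\sum_kt_k$ by at most $\varepsilon/20$. Likewise, we obtain $\det X\det Y$ with relative error at most $\varepsilon/20$. Since $\sum_kt_k\ge1/2$ and the algorithm is run with additive error $\varepsilon/4$, the total relative error is below $\varepsilon$.

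\section{Proof of Corollary~\ref{cor-mixed}}\label{app-mixed}
We may assume that $\kappa$ is an integer. The mixed discriminant is linear in each $A_i$, so we may divide $A_i$ by $\kappa\tr A_i/n$. After this, $\kappa^{-2}I\preceq A_i\preceq I$. Let $C$ be block diagonal, with $C_{ij,i'j'}=\mathbf 1[i=i']\,(A_i)_{jj'}$. Then $C$ is $(1,\kappa^{-2})$-dense, with $P=I$. The rows of $Z_C$ are independent, so
\[
\qper(C)=\sum_{\sigma,\tau}\sgn(\sigma\tau)\prod_{i\in[n]}(A_i)_{\sigma(i)\tau(i)},
\]
where $\sigma$ and $\tau$ range over the permutations of $[n]$. This is the mixed discriminant, and Theorem~\ref{thm-fptas} applies. \qed

\end{document}
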